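# The Limit of the Multiobjective Spectral Projected Gradient Method Can Be Nowhere Differentiable on an Open Set of Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizo et al. (J Oper Res Soc China 12:410–427, 2024) proposed a spectral step length for the multiobjective projected gradient method. We ask how the Pareto point selected by this method depends on the starting point. We consider strongly convex quadratic objectives, and balls of starting points whose runs stay in a compact set of nondegenerate points, pass the monotone Armijo test with unit step, and are unaffected by constraints and safeguards. On such balls the limit is always Hölder continuous. Nevertheless, for open sets of problems with two objectives and three variables, it is nowhere differentiable on a ball of this kind, and its Hölder exponent at every point is of order $1/\kappa$, where $\kappa$ is the condition number. On the same ball, a constant step length gives a Lipschitz limit, uniformly in $\kappa$. With $r\geqslant2$ objectives and $n$ variables, nowhere differentiability can occur on such balls if and only if $r<n$.

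**Keywords** Multiobjective optimization · Projected gradient methods · Spectral step length · Sensitivity to the starting point

**Mathematics Subject Classification** 90C29 · 65K05 · 37N40

## 1 Introduction

This work concerns the problem

$$\text{Minimize } F(x)=(F_1(x),\cdots,F_r(x))\quad\text{s.t. } x\in C, \tag{1}$$

where $C\subset\mathbb R^n$ is closed and convex and the $F_i$ are strongly convex quadratics. A feasible point is Pareto optimal when no feasible point improves one objective without worsening another.

The steepest descent and projected gradient methods for (1) are developed in [1,2]. Carrizo, Fazzio and Schuverdt [3] combined the projected gradient method with the line search of [4] and with a new extension of the Barzilai–Borwein step length [5]. Their step length measures curvature by the change in the *largest* directional derivative of the objectives. Other extensions are given in [6,7].

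When $r=1$, every convergent run reaches the same minimizer. When $r\geqslant2$, the step lengths also decide which solution is found, so the method defines a *limit map* $\Pi(x^0)=\lim_k x^k$. The multistart experiments in [3] sample this map. It is therefore natural to ask how regular it is.

Backtracking may produce jumps, because it chooses among discrete values. We exclude this effect by working on *admissible* balls of starting points (Definition 1). There, all iterates are nondegenerate, all objectives decrease at every iteration, and the line search, the constraints and the safeguards never intervene. We prove the following results.

- On an admissible ball, $\Pi$ is Hölder continuous. It is Lipschitz if $r=n$.
- For $r=2$, $n=3$ and arbitrarily large condition numbers $\kappa$, there are an open set of problems and an admissible ball, of radius of order $1/\kappa$, on which $\Pi$ is nowhere differentiable. Its Hölder exponent is of order $1/\kappa$ at every point. A perturbation of $x^0$ that is exponentially small in $\kappa$ can move the limit by an amount comparable to the radius of the ball.
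- On the same problems and the same ball, the constant step length $1/2$ gives a limit map whose Lipschitz constant is independent of $\kappa$.
- Nowhere differentiable examples exist whenever $2\leqslant r<n$.

Let us discuss the closest earlier work. Svaiter [8] showed that the steepest descent *direction* may be only $1/2$-Hölder continuous. That loss of regularity plays no role here, since the direction is smooth along all our runs. Van den Doel and Ascher [9] observed numerically that fast scalar gradient methods behave chaotically. The recent studies [10,11] of the scalar Barzilai–Borwein dynamics concern rates of convergence. Liang and Montúfar [12] proved that the minimizer selected by gradient descent in nonconvex matrix factorization is sensitive to the starting point near the boundary of the convergence region. In our result the objectives are strongly convex quadratics, convergence is monotone and uniformly linear, and the irregularity occurs at every point of an open set. We know of no earlier result of this kind.

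Our proof borrows three ideas from dynamical systems: robust chaos in piecewise smooth maps [13], the growth of unstable curves for such maps [14], and the roughness of discounted sums along chaotic orbits [15]. The versions that we need are proved below.

Section 2 describes the method, and Sect. 3 contains the continuity results. In Sect. 4 we show that, on a family of problems, the step lengths follow a skew tent map. The main theorem is proved in Sect. 5, and Sect. 6 gives some final remarks.

**Notation** The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,\delta)$ is an open ball, and $t^+=\max\{t,0\}$. We write $\|f\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant of $f$. The Hessian of $F_i$ is $Q_i$, and $R_i(s)=s^\top Q_is/\|s\|^2$. The smallest and largest of all eigenvalues of the $Q_i$ are $\mu>0$ and $L$, and $\kappa=L/\mu$.

## 2 The Spectral Projected Gradient Method

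Put $\varphi_x(v)=\max_i\nabla F_i(x)^\top v$. For our objectives, the method of [3] takes the following form.

**Algorithm 1** *The data are $\sigma\in(0,1)$, an integer $M\geqslant0$, numbers $0<\beta_{\min}\leqslant\beta_0\leqslant\beta_{\max}$, and $x^0\in C$. For $k=0,1,\cdots$:*

**Step 1** *Let $v^k$ minimize $\beta_k\varphi_{x^k}(v)+\|v\|^2/2$ subject to $x^k+v\in C$. Stop if $v^k=0$.*

**Step 2** *Set $x^{k+1}=x^k+\alpha_kv^k$, where $\alpha_k$ is the largest $\alpha\in\{1,1/2,1/4,\cdots\}$ such that, for all $i$,*

$$F_i(x^k+\alpha v^k)\leqslant\max_{0\leqslant j\leqslant\min\{k,M\}}F_i(x^{k-j})+\sigma\alpha\nabla F_i(x^k)^\top v^k .$$

**Step 3** *With $s=x^{k+1}-x^k$, let $\beta_{k+1}$ be the point of $[\beta_{\min},\beta_{\max}]$ closest to*

$$\frac{\|s\|^2}{\varphi_{x^{k+1}}(s)-\varphi_{x^k}(s)} .$$

The denominator is positive by strong convexity. We call Step 3 the *spectral rule*. The *constant rule* replaces it by $\beta_{k+1}=\beta_0$.

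Let $g(x)$ be the element of least norm in the convex hull of the gradients $\nabla F_i(x)$. The unconstrained minimizer of $\beta\varphi_x(v)+\|v\|^2/2$ is $-\beta g(x)$, and the minimum value is $-\beta^2\|g(x)\|^2/2$ [8, Corollary 2.3].

We call $x$ *regular* if the gradients at $x$ are affinely independent and all weights in the convex combination $g(x)=\sum_i\lambda_i(x)\nabla F_i(x)$ are positive. Then $g(x)$ is the projection of the origin onto the affine hull of the gradients. Hence the regular points form an open set, on which $g$ and $\lambda$ are smooth and

$$\nabla F_i(x)^\top g(x)=\|g(x)\|^2,\qquad i=1,\cdots,r. \tag{2}$$

**Lemma 1** *Let $x$ be regular, $g=g(x)\neq0$, $\beta>0$ and $s=-\beta g$. Then*

$$F_i(x+s)-F_i(x)=-\beta\|g\|^2\Big(1-\frac{\beta R_i(g)}2\Big),\qquad \varphi_{x+s}(s)-\varphi_x(s)=\|s\|^2\max_iR_i(g).$$

**Proof** Expand the quadratics and use (2). ∎

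**Definition 1** An open ball $U\subset C$ is *admissible* if there is a compact set $\Omega$ of regular points such that every run with $x^0\in U$ is infinite, stays in $\Omega$, and satisfies

$$x^{k+1}=x^k-\beta_kg(x^k),\qquad \beta_k\max_iR_i(g(x^k))\leqslant2(1-\sigma) \tag{3}$$

for all $k$. For the spectral rule we also require

$$\beta_{k+1}=1/\max_iR_i(g(x^k)). \tag{4}$$

By Lemma 1, the inequality in (3) says that the unit step passes the monotone Armijo test, and (4) says that the safeguards do not alter the step length. In particular, these runs do not depend on $M$.

## 3 Continuity Analysis

In this section $U$ is admissible, and $0<\beta_-\leqslant\beta_k\leqslant\beta_+$ along all runs from $U$. We put $q=e^{-\sigma\mu\beta_-}$ and $g^k=g(x^k)$. The first lemma is a standard application of the merit function used in [16].

**Lemma 2** *Each run from $U$ converges to a Pareto optimal point $\Pi(x^0)$. There is $c_0$, independent of $x^0\in U$, such that $\|g^k\|+\|x^k-\Pi(x^0)\|\leqslant c_0q^k$.*

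**Proof** Let $E(x)=\sup_{y\in\mathbb R^n}\min_i\{F_i(x)-F_i(y)\}$. The bounds on the Hessians give

$$\frac{\|g(x)\|^2}{2L}\leqslant E(x)\leqslant\frac{\|g(x)\|^2}{2\mu}.$$

By (3) and Lemma 1,

$$E(x^{k+1})\leqslant E(x^k)-\sigma\beta_k\|g^k\|^2\leqslant q^2E(x^k).$$

Thus $\|g^k\|\leqslant\sqrt\kappa\,q^k\|g^0\|$, and summing the steps gives the estimate. The limit is feasible and $g$ vanishes there. It is therefore the unique minimizer of a convex combination of the $F_i$, and so it is Pareto optimal. ∎

**Proposition 1** *Let $L_g\geqslant L$ be a Lipschitz constant of $g$ on $\Omega$, and let $N=1+\beta_+L_g$. For the spectral rule, $\Pi$ is Hölder continuous on $U$ with exponent $\ln(1/q)/\ln(3N^2/q)$.*

**Proof** Take two runs and put $e_k=\|x^k-\tilde x^k\|$. Since $|R_i(s)-R_i(\tilde s)|\leqslant4L\|s-\tilde s\|/\|s\|$, equation (4) gives

$$|\beta_{k+1}-\tilde\beta_{k+1}|\leqslant4L\beta_+^2L_g\,e_k/\|g^k\|.$$

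Moreover, $\|g^{k+1}\|\leqslant N\|g^k\|$. It follows that $e_1\leqslant Ne_0$ and $e_{k+2}\leqslant Ne_{k+1}+4N^3e_k$, so $e_k\leqslant(3N^2)^ke_0$ by induction. By Lemma 2,

$$\|\Pi(x^0)-\Pi(\tilde x^0)\|\leqslant(3N^2)^ke_0+2c_0q^k\quad\text{for all }k.$$

For $0<e_0\leqslant1$, take the largest $k$ with $(3N^2/q)^ke_0\leqslant1$. For $e_0>1$, use the boundedness of $\Pi$. ∎

**Proposition 2** *The map $\Pi$ is Lipschitz on $U$ for the spectral rule with $r=n$, and for the constant rule with $\beta_0\leqslant2/L$.*

**Proof** In both cases $\beta_{k+1}=\hat\beta(x^k)$, where $\hat\beta$ is locally Lipschitz on the set of regular points. Indeed, if $r=n$, then (2) places $g(x)$ on the line orthogonal to the differences of the gradients. We can then take $\hat\beta(x)=1/\max_iR_i(\nu(x))$, where the unit vector $\nu(x)$ spans that line.

Let $x^*=\Pi(x^0)$ and $Q=\sum_i\lambda_i(x^*)Q_i$. Let $P$ be the orthogonal projector onto the orthogonal complement of the vectors $\nabla F_i(x^*)-\nabla F_1(x^*)$. Differentiating $g=\sum_i\lambda_i\nabla F_i$ gives $P\,Dg(x^*)=PQ$. Differentiating $(\nabla F_i-\nabla F_1)^\top g=0$ and using $g(x^*)=0$ gives $P\,Dg(x^*)=Dg(x^*)$.

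Hence $Dg(x^*)=PQ$, which is self-adjoint for the norm $\|s\|_Q=(s^\top Qs)^{1/2}$. Its eigenvalues lie in $[0,L]$. If $r=n$, the only nonzero one is $\nu^\top Q\nu\leqslant1/\hat\beta(x^*)$. In both cases, $\|\mathrm{Id}-\hat\beta(x^*)Dg(x^*)\|_Q\leqslant1$.

Regard $x^k$ as a function of the starting point, and set

$$\ell_k=\limsup_{y\to x^0}\frac{\|x^k(y)-x^k(x^0)\|_Q}{\|y-x^0\|}.$$

From $x^{k+1}=x^k-\hat\beta(x^{k-1})g(x^k)$ and Lemma 2 we obtain

$$\ell_{k+1}\leqslant(1+c_1q^k)\ell_k+c_1q^k\ell_{k-1},$$

with $c_1$ independent of $x^0$. Thus $\ell_k$ is bounded uniformly in $k$ and $x^0$. Since $U$ is convex, the maps $x^k(\cdot)$ have a common Lipschitz constant, which passes to their limit. ∎

## 4 The Sequence $\beta_k$ on a Family of Problems

From now on we assume that

$$C\supset\mathbb B(0,1),\qquad\sigma\leqslant1/8,\qquad\beta_{\min}\leqslant1/3,\qquad\beta_{\max}\geqslant2. \tag{5}$$

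All values of $\sigma$, $\beta_{\min}$ and $\beta_{\max}$ used in [3] satisfy these conditions. For small $\varepsilon,\eta>0$, let $F^{\varepsilon,\eta}$ be the pair

$$F_1(x)=\tfrac12\big[\varepsilon(x_1+1)^2+\varepsilon x_2^2+3x_3^2\big],\qquad F_2(x)=\tfrac12\big[(x_1-1)^2+x_2^2+(1-\eta)x_3^2\big]. \tag{6}$$

Here $\kappa=3/\varepsilon$, and the unconstrained Pareto set is $[-1,1]\times\{0\}\times\{0\}$. We use the coordinates $x=(\tau,\rho,\varepsilon\rho\zeta)$ on the region

$$(\tau,\rho)\in\Delta:=\{\rho\geqslant0,\ |\tau|+\rho\leqslant\bar\rho\},\qquad|\zeta|\leqslant2, \tag{7}$$

where $\bar\rho$ is small. Put

$$d=\nabla F_2-\nabla F_1=\big((1-\varepsilon)\tau-1-\varepsilon,\ (1-\varepsilon)\rho,\ -(2+\eta)\varepsilon\rho\zeta\big),\qquad m=-\frac{(\tau+1,\rho,3\rho\zeta)^\top d}{\|d\|^2}.$$

For small $\bar\rho$ and $\varepsilon$, the function $m$ is close to $1$. Hence all points of (7) are regular, with $\lambda_2=\varepsilon m$. From $g=\nabla F_1+\varepsilon md$ and $d^\top g=0$ we get $g=\varepsilon\rho\gamma$, where

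$$\gamma_2=1+(1-\varepsilon)m,\qquad\gamma_3=\big(3-(2+\eta)\varepsilon m\big)\zeta,\qquad\gamma_1=-(d_2\gamma_2+d_3\gamma_3)/d_1 .$$

At $\varepsilon=\tau=\rho=0$ we have $\gamma=(0,2,3\zeta)$, so we may assume $|\gamma_1|<1<\gamma_2<3$. The updates in (3) and (4) become

$$\tau'=\tau-\varepsilon\beta\rho\gamma_1,\quad\rho'=\rho(1-\varepsilon\beta\gamma_2),\quad\zeta'=\frac{\zeta-\beta\gamma_3}{1-\varepsilon\beta\gamma_2},\quad\beta'=\frac1{\max_iR_i(\gamma)} . \tag{8}$$

For $0<\beta\leqslant2$ and small $\varepsilon$, they preserve $\Delta$ and the inequality $\rho>0$. Once the maximizing index is fixed, (8) is smooth in all variables and parameters, including at $\rho=0$ and at $\varepsilon=0$.

We will show that fourteen iterations of (8) are close to the skew tent map

$$T(u)=1+u-6u^+,\qquad u\in I:=[-5,11/10].$$

Observe that $T(I)=[-9/2,1]$ lies in the interior of $I$.

**Definition 2** Fix real numbers $a_0,a_1,a_2,b_0$ with $a_1,b_0>0$. Let $Z$ be a subset of a Euclidean space, and let $0<\vartheta<b_0$. A *$(\vartheta,\Lambda)$-system* consists of a map $\Phi:I\times Z\to I\times Z$ and real functions $b,H$ on $I\times Z$ such that:

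- (S1) $\|\Phi(u,z)-(T(u),\Psi(z))\|_{\rm Lip}\leqslant\vartheta$ for some $1$-Lipschitz map $\Psi$;
- (S2) $\|b\|_{\rm Lip}\leqslant\Lambda$, $\|H\|_{\rm Lip}\leqslant\Lambda$ and $|b-b_0|\leqslant\vartheta$;
- (S3) $|H(u,z)-a_0-a_1u-a_2u^+|\leqslant\vartheta$ for $(u,z)\in\Phi(I\times Z)$.

For $\varepsilon>0$ and $X\in I\times Z$ we set

$$W_j(X)=\exp\Big(-\varepsilon\sum_{l=0}^{j-1}b(\Phi^lX)\Big),\qquad S(X)=\sum_{j\geqslant0}W_j(X)H(\Phi^jX).$$

**Proposition 3** *There are absolute constants $a_0,a_1,a_2,b_0,c_*$, with $a_1,b_0>0$, for which the following holds. Given $\vartheta\in(0,b_0)$, we can fix $\eta$, $\bar\rho$ and $\Lambda$ so that, for every sufficiently small $\varepsilon$ and every pair of quadratics $F$ sufficiently close to $F^{\varepsilon,\eta}$, there is a $(\vartheta,\Lambda)$-system with $Z=[-1,1]\times\Delta$. Its points $X=(u,p,\tau,\rho)$ with $\rho>0$ parametrize pairs $(x^0,\beta_0)$, with $\beta_0=1+\eta p$, such that:*

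1. *The spectral run from $(x^0,\beta_0)$ is infinite, stays in a fixed compact set of regular points, and satisfies (3), (4) and $1/3<\beta_k<2$. Fourteen iterations send $X$ to $\Phi(X)$.*
2. *If $x^\infty$ is the limit of this run and $D=F_1-F_2$, then*

$$D(x^\infty)=D(x^0)+c_*\varepsilon\rho^2+2\eta\varepsilon^2\rho^2S(X). \tag{9}$$

**Proof** We choose $\eta$, then $\bar\rho$, then $\varepsilon$, and finally the neighborhood of $F^{\varepsilon,\eta}$. In parts (a)–(d) we take $F=F^{\varepsilon,\eta}$.

*(a) A periodic orbit.* At $\varepsilon=0$, the quantities $\tau,\rho,\gamma_1,\gamma_2$ are constant along an orbit of (8), and $\zeta'=(1-3\beta)\zeta$. Define

$$w=\frac{2\gamma_3^2}{\gamma_1^2+\gamma_2^2},\qquad t=3\log_4w,\qquad\omega(t)=\frac w{2+w},\qquad\psi_i=3\log_2\Big(\frac3{R_i(\gamma)}-1\Big).$$

Then $R_1=3\omega$, $R_2=1-\eta\omega$ and $t'=t+3\log_2(3\beta-1)$. Consequently,

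$$t_{k+2}=t_{k+1}+\min\{\psi_1(t_k),\psi_2(t_k)\},\qquad\psi_1=3-2t,\qquad\psi_2=3+\eta\chi(t)+O(\eta^2), \tag{10}$$

where $\chi=9\omega/(2\ln2)$ is strictly increasing.

For $\eta=0$ the recursion is $t_{k+2}=t_{k+1}+3-2t_k^+$, and $\beta_{k+1}=\min\{1,(1+2/w_k)/3\}$. Table 1 gives a solution of period $14$.

**Table 1** The reference orbit (decimals are rounded; $\nu_k$ is used in part (d))

| $k$ | $\bar t_k$ | $\bar w_k$ | $\bar\beta_k$ | $\nu_k$ | $k$ | $\bar t_k$ | $\bar w_k$ | $\bar\beta_k$ | $\nu_k$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | −2 | 0.3969 | 1 | −1 | 7 | −1 | 0.6300 | 1 | 1 |
| 1 | 1 | 1.5874 | 1 | −1 | 8 | 2 | 2.5198 | 1 | 1 |
| 2 | 4 | 6.3496 | 0.7533 | −1 | 9 | 5 | 10.0794 | 0.5979 | 1 |
| 3 | 5 | 10.0794 | 0.4383 | 1 | 10 | 4 | 6.3496 | 0.3995 | −1 |
| 4 | 0 | 1 | 0.3995 | 3 | 11 | −3 | 0.25 | 0.4383 | −3 |
| 5 | −7 | 0.0394 | 1 | 1 | 12 | −8 | 0.0248 | 1 | −1 |
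| 6 | −4 | 0.1575 | 1 | 1 | 13 | −5 | 0.0992 | 1 | −1 |

At $\tau=\rho=0$ this is the orbit of (8) with $\bar\zeta_k=(-1)^k\sqrt{2\bar w_k/9}$. It satisfies

$$|\bar\zeta_k|<3/2,\qquad 1/3<\bar\beta_k\leqslant1,\qquad\bar\beta_k/\bar\beta_{k+1}<1.72<2(1-\sigma).$$

By (5) and Lemma 1, orbits of (8) with $\varepsilon,\rho>0$ that remain close to it are runs of Algorithm 1 satisfying (3) and (4).

*(b) Linearization.* Near the reference orbit, the maximizing index in (8) is $1$ when $\bar t_k>0$ and $2$ when $\bar t_k<0$. Only the index at $k=4$ is undetermined.

For a state $(\tau,\rho,\zeta,\beta)$ at time $0$, let $\xi$ be the value of $(\psi_2-\psi_1)/2$ at time $4$. This is a smooth function of the state and of $(\varepsilon,\eta)$, and it has the sign of $R_1-R_2$ at time $4$. The fourteen-step map therefore has two smooth branches, which are used on $\xi\leqslant0$ and $\xi\geqslant0$ and agree on $\xi=0$. Label them $\iota=0$ and $\iota=1$.

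Take $\varepsilon=0$, and put $\delta_k=t_k-\bar t_k$ and $\chi_k=\chi(\bar t_k)$. To first order in $(\delta_0,\delta_1,\eta)$, equation (10) gives

$$\begin{aligned}
\delta_2&=\delta_1+\eta\chi_0,\quad\delta_3=-\delta_1+\eta\chi_0,\quad\delta_4=-3\delta_1-\eta\chi_0,\quad\delta_5=-\delta_1-3\eta\chi_0,\\
\xi&=\delta_4+\eta\chi_4/2,\\
\delta_8&=-\delta_1+\eta(-3\chi_0+\chi_4+\chi_5+\chi_6)-2\iota\xi,\\
\delta_{15}&=-\delta_8+\eta(-3\chi_7+\chi_{11}+\chi_{12}+\chi_{13}).
\end{aligned}$$

In particular, $\partial\xi/\partial t_0=-3$ at fixed $\beta$. Hence $(\xi,\beta,\tau,\rho)$ are smooth coordinates on a fixed neighborhood of the reference state, for all small $\varepsilon$ and $\eta$.

To first order, fourteen steps change $\xi$ by $-3(\delta_{15}-\delta_1)$. Also $\beta_{14}=1/(1-\eta\omega(t_{13}))$. Thus, at $\varepsilon=0$, the two branches are

$$\xi\mapsto\xi+3\Sigma\eta-6\iota\xi+O_2,\qquad\beta\mapsto1+p_*\eta+O_2. \tag{11}$$

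Here $O_2$ denotes smooth functions of $(\xi,\beta-1,\eta)$ alone that vanish at the origin together with their gradients, $p_*=\omega(-5)\in(0,1)$, and

$$\Sigma=3[\chi(-1)-\chi(-2)]+[\chi(0)-\chi(-3)]+[\chi(-7)-\chi(-8)]+[\chi(-4)-\chi(-5)]>0 .$$

*(c) The map $\Phi$.* Set $u=\xi/(3\Sigma\eta)$ and $p=(\beta-1)/\eta$, and let $\Phi$ be the fourteen-step map in the coordinates $(u,p,\tau,\rho)$. By (11), at $\varepsilon=0$ the difference

$$\Phi(u,p,\tau,\rho)-(T(u),p_*,\tau,\rho)$$

is $O(\eta)$ in the $C^1$ norm on each of the halves $u\leqslant0$ and $u\geqslant0$ of $I\times Z$. For fixed $\eta$, each branch depends smoothly on $\varepsilon$. The difference is continuous and $I\times Z$ is convex, so its Lipschitz norm is as small as we wish when $\eta$, and then $\varepsilon$, are small.

Since $T(I)$ is interior to $I$, $|p_*|<1$, and $\Delta$ is preserved, $\Phi$ maps $I\times Z$ into itself. This proves (S1) and statement 1.

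*(d) The functions $b$ and $H$.* Along the fourteen steps starting from $X$, define

$$b=-\frac2\varepsilon\sum_{k=0}^{13}\ln(1-\varepsilon\beta_k\gamma_2^k),$$

$$2\eta H=\frac12\sum_{k=0}^{13}\frac{\rho_k^2}{\rho_0^2}\,\beta_k^2\,(\gamma^k)^\top(Q_1-Q_2)\gamma^k+c_*\frac{e^{-\varepsilon b}-1}\varepsilon,$$

with $c_*$ specified below. Then $\rho_{14}^2=e^{-\varepsilon b}\rho_0^2$. By Lemma 1, these steps change $D+c_*\varepsilon\rho^2$ by exactly $2\eta\varepsilon^2\rho_0^2H$. By (8), $\rho_k\to0$ and $\tau_k$ converges, so summation gives (9).

Both $b$ and $H$ are continuous, and they are smooth on each half of $I\times Z$ up to $\varepsilon=0$ and $\rho=0$. Their Lipschitz norms therefore have a bound $\Lambda$ independent of $\varepsilon$.

At $\varepsilon=\tau=\rho=0$ we have $b=4B$ and $\eta H=G-2c_*B$, where

$$B=\sum_{k=0}^{13}\beta_k,\qquad G=\sum_{k=0}^{13}\beta_k^2\big((1+\eta/2)w_k-1\big).$$

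Let $\bar B,\bar G$ be their values on the reference orbit, and choose $b_0=4\bar B$ and $c_*=\bar G/(2\bar B)$. On each branch, $G-2c_*B$ is a smooth function of $(\xi,\beta_0-1,\eta)$ that vanishes at the origin. The two branches agree at $\xi=0$. Taylor's formula yields

$$H=\tilde a_0+a_1u+a_2u^++a_3p+O(\eta),$$

with absolute constants as coefficients. On the image of $\Phi$, the coordinate $p$ is arbitrarily close to $p_*$. Taking $a_0=\tilde a_0+a_3p_*$, we obtain (S2) and (S3) when $\eta$, $\bar\rho$ and $\varepsilon$ are small.

It remains to check that $a_1>0$. On the branch $\iota=0$, with $\eta=0$ and $\beta_0=1$, we have $t_k=\bar t_k+\nu_k\xi/3$. Let a dot denote differentiation with respect to $\xi(\ln4)/9$ at $\xi=0$. Then

$$\dot w_k=\nu_k\bar w_k,\qquad\dot\beta_{k+1}=-\nu_k(\bar\beta_{k+1}-1/3)\ \text{ if }\bar t_k>0,$$

and the remaining $\dot\beta_k$ vanish. Table 1 gives, with errors below $0.01$,

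$$\bar B\approx11.03,\qquad\bar G\approx6.19,\qquad\dot B\approx0.23,\qquad\dot G=\sum_k\big[\bar\beta_k^2\dot w_k+2\bar\beta_k\dot\beta_k(\bar w_k-1)\big]\approx3.49 .$$

The coefficient $a_1$ is a positive multiple of $\dot G-\bar G\dot B/\bar B$, which exceeds $3$.

*(e) Nearby problems.* Fix $\varepsilon>0$, and let the coefficients of $F$ be close to those of (6). The minimizer of $(1-\lambda)F_1+\lambda F_2$ depends smoothly on $\lambda$ and on the coefficients. For (6), its first component has positive derivative in $\lambda$. Over $|\tau|\leqslant1/2$, the curve of these minimizers is therefore a graph $(\tau,f_2(\tau),f_3(\tau))$. The functions $f_2,f_3$ tend to zero, with all derivatives, as $F\to F^{\varepsilon,\eta}$.

Use the coordinates

$$x=(\tau,\ f_2(\tau)+\rho,\ f_3(\tau)+\varepsilon\rho\zeta).$$

The region (7) still consists of regular points. Since $g$ vanishes at $\rho=0$, we again have $g=\varepsilon\rho\gamma$, with $\gamma$ jointly smooth in the coordinates and the coefficients. The first three formulas of (8), and the definition of $b$, remain valid after replacing $\gamma_j$ by

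$$\gamma_j-\gamma_1\int_0^1f_j'(\tau-s\varepsilon\beta\rho\gamma_1)\,ds,\qquad j=2,3 .$$

Thus the coordinate $u$, and both branches of $\Phi$, $b$ and $H$, converge in $C^1$ as $F\to F^{\varepsilon,\eta}$. All the bounds imposed above can be arranged to hold strictly for (6), so they persist. ∎

## 5 Nowhere Differentiability of the Limit Map

The map $\Phi$ separates nearby points at a fixed rate, whereas the weights $W_j$ decay at a rate of order $\varepsilon$. The next lemma exploits this difference.

**Lemma 3** *There are $\vartheta,c,K>0$, depending only on $a_0,a_1,a_2,b_0$, with the following property. For every $\Lambda$ there is $\varepsilon_1>0$ such that, for $0<\varepsilon\leqslant\varepsilon_1$, every $(\vartheta,\Lambda)$-system satisfies*

$$\operatorname{diam}S(J\times\{z\})\geqslant\frac c\varepsilon\,|J|^{K\varepsilon}$$

*for all $z\in Z$ and all closed intervals $J\subset I$ with $0<|J|\leqslant1$.*

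**Proof** Implied constants depend only on $a_0,a_1,a_2,b_0$, except that those in $O_\Lambda$ may also depend on $\Lambda$.

*(a) Expansion.* In the coordinate $V=e^{u/5}$, the absolute slope of $T$ is $e^{1/5}>1.22$ for $u\leqslant0$. For $0\leqslant u\leqslant11/10$ it is $5e^{(1-6u)/5}>1.6$.

By a *curve* we mean the graph of a $1$-Lipschitz map $V\mapsto z\in Z$ over a compact interval. Its *width* is the length of that interval. A curve is *one-sided* if it lies in $\{u\leqslant0\}$ or in $\{u\geqslant0\}$. If $\vartheta$ is small, (S1) shows that the images of two points of a one-sided curve satisfy

$$|V'-\tilde V'|\geqslant1.2\,|V-\tilde V|,\qquad\|z'-\tilde z'\|\leqslant(1+O(\vartheta))|V-\tilde V|\leqslant|V'-\tilde V'| .$$

So $\Phi$ maps a one-sided curve homeomorphically onto a curve, and it expands $V$-distances by at least $1.2$.

*(b) Growth.* The map $\Phi$ is $6$-Lipschitz. Hence there is an absolute $\ell>0$ such that any curve of width less than $\ell$, and its first five images, have diameters less than $1/2$.

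At most one of these six sets meets $\{u=0\}$. Indeed, for small $\vartheta$, the first five images of a point with $u=0$ have $u$-coordinates within $1/2$ of $1,-4,-3,-2,-1$. If one of the sets meets $\{u=0\}$, cut it there and keep the wider part. After six steps, the width has been multiplied by at least $1.2^6/2>1.4$.

Apply this procedure repeatedly to the curve $J\times\{z\}$. After

$$j_0=O\big(1+\ln(1/|J|)\big) \tag{12}$$

steps, a subsegment has been mapped onto a curve $\Gamma$ of width at least $\ell$, and all its earlier images are one-sided. Any two points $X,\tilde X$ of this subsegment satisfy

$$\|\Phi^jX-\Phi^j\tilde X\|=O(1.2^{\,j-j_0}),\qquad0\leqslant j\leqslant j_0 . \tag{13}$$

*(c) Two different futures.* Fix a large even integer $N$, depending only on $\ell$. Then the middle third of the interval covered by $\Gamma$ contains points with $u$-coordinates

$$u_+=(i_++1/6)5^{-N},\qquad u_-=(i_-+1/3)5^{-N},\qquad i_\pm\in\mathbb Z .$$

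Modulo $1$, the map $T$ is the identity on $u\leqslant0$ and multiplication by $-5$ on $u>0$. Every orbit visits $u>0$ infinitely often. Hence the orbit of $u_+$ reaches the fixed point $1/6$, and that of $u_-$ reaches the cycle $\{1/3,-2/3\}$. This takes at most $N_1$ steps, with $N_1$ absolute, because $I$ contains only finitely many points of these two forms. Both orbits consist of multiples of $5^{-N}/6$ whose reduced denominators are divisible by $3$. They therefore stay at distance at least $5^{-N}/6$ from $0$.

Around each point of either orbit, take the closed $V$-interval of radius $h\leqslant\ell/3$. Choose $h$ so small that none of these intervals meets $u=0$. The map $T$ sends the endpoints of each interval to opposite sides of the next center, at $V$-distance at least $1.22h$. If $\vartheta$ is small relative to $h$, the image under $\Phi$ of any curve over one interval therefore covers the next interval.

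Taking nested compact preimages, we find points $X^\pm$ in the subsegment of part (b) with the following property. If $Y^\pm=\Phi^{j_0}X^\pm$, then the $u$-coordinate of $\Phi^jY^\pm$ is $T^j(u_\pm)+O(h)$ for all $j\geqslant0$.

*(d) Comparison of the sums.* The mean of $a_0+a_1u+a_2u^+$ over the two periodic orbits is $a_0+a_2/6\pm a_1/6$. By (S2),

$$\varepsilon\sum_{j\geqslant0}|W_j-e^{-\varepsilon b_0j}|\leqslant\frac\varepsilon{1-e^{-\varepsilon(b_0-\vartheta)}}-\frac\varepsilon{1-e^{-\varepsilon(b_0+\vartheta)}}=O(\vartheta+\varepsilon).$$

Using (S3) for $j>N_1$, and $|H|\leqslant\Lambda$ for the remaining terms, we obtain

$$\varepsilon b_0S(Y^\pm)=a_0+\frac{a_2}6\pm\frac{a_1}6+O(h+\vartheta)+O_\Lambda(\varepsilon). \tag{14}$$

Write $W_j^\pm=W_j(X^\pm)$. By (13) and (S2),

$$|\ln W_j^+-\ln W_j^-|=O_\Lambda(\varepsilon\,1.2^{\,j-j_0}),\qquad j\leqslant j_0 .$$

For small $\varepsilon$ we also have $W_j^+\leqslant1.1^{\,j_0-j}W_{j_0}^+$ for these $j$. It follows that

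$$\sum_{j<j_0}\big|W_j^+H(\Phi^jX^+)-W_j^-H(\Phi^jX^-)\big|=O_\Lambda(W_{j_0}^+).$$

The terms of $S(X^\pm)$ with $j\geqslant j_0$ add up to $W_{j_0}^\pm S(Y^\pm)$. Combining these estimates with (14), we get

$$S(X^+)-S(X^-)=\frac{W_{j_0}^+}{\varepsilon b_0}\Big(\frac{a_1}3+O(h+\vartheta)+O_\Lambda(\varepsilon)\Big).$$

Choose $h$, then $\vartheta$, and then $\varepsilon_1$, so that the expression in parentheses is at least $a_1/6$. Only the last choice depends on $\Lambda$. Since $W_{j_0}^+\geqslant e^{-2b_0\varepsilon j_0}$, the conclusion follows from (12). ∎

We can now prove the main result.

**Theorem 1** *There are positive constants $\eta,\varepsilon_0,c,K$, with $K\varepsilon_0<1$, such that the following holds. For every $\varepsilon\in(0,\varepsilon_0]$ there are a ball $U\subset\mathbb R^3$ of radius $c\varepsilon$ and an open neighborhood $\mathcal F$ of $F^{\varepsilon,\eta}$ in the space of pairs of strongly convex quadratics such that, under (5), for every $F\in\mathcal F$ and every $M\geqslant0$:*

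1. *The ball $U$ is admissible for the spectral rule with $\beta_0=1$. The limit map $\Pi$ of this rule is Hölder continuous on $U$ with exponent $c\varepsilon$.*
2. *For every ball $\mathbb B(x,\delta)\subset U$,*

$$\operatorname{diam}\Pi(\mathbb B(x,\delta))\geqslant c\,\varepsilon\,\delta^{K\varepsilon}. \tag{15}$$

   *In particular, at no point of $U$ is $\Pi$ differentiable, or Hölder continuous with an exponent greater than $K\varepsilon$.*

3. *The ball $U$ is admissible for the constant rule with $\beta_0=1/2$. The limit map of this rule is $K$-Lipschitz on $U$.*

**Proof** Take $\vartheta$ from Lemma 3 and apply Proposition 3. This fixes $\eta$, $\bar\rho$ and $\Lambda$, and all constants below are independent of $\varepsilon$. We may assume $\mu\geqslant\varepsilon/2$ and $L\leqslant7/2$ on $\mathcal F$.

Center $U$ at the point that has coordinates $(u,p,\tau,\rho)=(-2,0,0,\bar\rho/2)$ for problem (6). Near that point, with $\beta_0=1$, the coordinates are Lipschitz functions of $x$ with constant $O(1/\varepsilon)$. For small $c$ and $\mathcal F$, all points of $U$ therefore have coordinates in $I\times Z$, with $\rho\geqslant\bar\rho/4$.

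*Statement 1.* Proposition 3 gives admissibility, with $1/3<\beta_k<2$. The runs do not depend on $\sigma\leqslant1/8$, so we may take $\sigma=1/8$ in Sect. 3. Then $\ln(1/q)\geqslant\varepsilon/48$. On the region (7),

$$g=\nabla F_1-\frac{d^\top\nabla F_1}{\|d\|^2}\,d .$$

This expression has uniformly bounded derivatives on $\mathbb B(0,1/2)$, where $\|d\|\geqslant1/4$. Hence $L_g=O(1)$, and Proposition 1 gives the stated exponent.

*Statement 2.* The ball $\mathbb B(x,\delta)$ contains a closed segment of length $\delta$ parallel to the $x_3$-axis. Along it, $z=(p,\tau,\rho)$ is constant. For small $\varepsilon$,

$$\Big|\frac{\partial u}{\partial x_3}\Big|=\frac1{\varepsilon\rho}\Big|\frac{\partial u}{\partial\zeta}\Big|\geqslant1 .$$

In coordinates, the segment thus contains a set $J\times\{z\}$ with $|J|=\delta$.

Let $c_1$ be a Lipschitz constant of $D$ on the unit ball. By (9) and Lemma 3, there are $c_2,K_1>0$ such that

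$$c_1\operatorname{diam}\Pi(\mathbb B(x,\delta))\geqslant c_2\,\varepsilon\,\delta^{K_1\varepsilon}-c_1\delta .$$

Choose $c\leqslant c_2/(4c_1)$. For small $\varepsilon$ we have $\delta^{1-K_1\varepsilon}\leqslant(c\varepsilon)^{1-K_1\varepsilon}\leqslant2c\varepsilon$. The second term on the right is then at most half of the first, which proves (15) for any $K\geqslant K_1$. The pointwise assertions follow on letting $\delta\to0$.

*Statement 3.* With $\beta=1/2$, the third formula of (8) reads $\zeta'=-\zeta/2+O(\varepsilon)$ in the $C^1$ norm, provided $\mathcal F$ is small. Thus the region (7) is invariant. Since $\beta L\leqslant7/4\leqslant2(1-\sigma)$, the ball $U$ is admissible.

For two runs, put

$$e_k=\max_{j\leqslant k}\big(|\tau_j-\tilde\tau_j|+|\rho_j-\tilde\rho_j|\big),\qquad\hat e_k=|\zeta_k-\tilde\zeta_k| .$$

Subtracting the updates and using $|\gamma_1|<\gamma_2$, we obtain

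$$e_{k+1}\leqslant e_k+c_3\varepsilon\rho_k(e_k+\hat e_k),\qquad\hat e_{k+1}\leqslant\tfrac23\hat e_k+c_3e_k .$$

The second inequality gives $\hat e_k\leqslant(2/3)^k\hat e_0+3c_3e_k$. Moreover $\sum_k\varepsilon\rho_k\leqslant2\rho_0$, because $\gamma_2>1$. Substituting in the first inequality and iterating, we find

$$\sup_ke_k=O(e_0+\varepsilon\rho_0\hat e_0)=O(\|x^0-\tilde x^0\|).$$

The limits lie on the graph $(\tau,f_2(\tau),f_3(\tau))$, whose slope is small, so statement 3 follows. Finally, enlarge $K$ and reduce $\varepsilon_0$ if necessary. ∎

For $\delta=e^{-1/\varepsilon}$, the right-hand side of (15) equals $e^{-K}$ times the radius of $U$. Thus a perturbation that is exponentially small in $\kappa$ can move the spectral limit by a fixed fraction of that radius. The same perturbation moves the limit of the constant rule by an exponentially small amount.

**Corollary 1** *Let $r\geqslant2$, $C=\mathbb R^n$ and $\beta_0=1$, and assume (5). There exist $r$ strongly convex quadratics and an admissible ball on which the limit map of the spectral rule is nowhere differentiable if and only if $r<n$.*

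**Proof** If $r>n$, then $g$ vanishes at every regular point, so there is no admissible ball. If $r=n$, Proposition 2 and Rademacher's theorem give differentiability almost everywhere.

Suppose that $r=2$ and $n>3$. Add $\|y\|^2/2$, with $y\in\mathbb R^{n-3}$, to both objectives in (6), and write $y=\varepsilon\rho\hat y$. The functions $D,m,\gamma_1,\gamma_2,\gamma_3$ are unchanged. The vector $\gamma$ acquires the block $\hat y$, whose update is

$$\hat y'=\frac{1-\beta}{1-\varepsilon\beta\gamma_2}\,\hat y .$$

Define $\xi,\Phi,b,H$ by the same formulas as before, and restrict $\hat y$ to a small closed ball whose radius is chosen after $\eta$. The $R_i$ depend on $\hat y$ only through $\|\hat y\|^2$. Hence $b$, $H$ and the original components of $\Phi$ change arbitrarily little in Lipschitz norm. The new component of $\Phi$ contains the factor $1-\beta_0=-\eta p$. It therefore preserves the small ball and has Lipschitz norm $O(\eta)$. We again obtain a $(\vartheta,\Lambda)$-system satisfying (9), and the proofs of admissibility and of (15) apply unchanged.

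Finally, let $2<r<n$. Take a two-objective example in $n-r+2\geqslant3$ variables $x$, and add variables $y\in\mathbb R^{r-2}$. Let $y_2,\cdots,y_r$ be the vertices of a nondegenerate simplex in $\mathbb R^{r-2}$ with centroid $0$, and set

$$\hat F_1=F_1(x)+\tfrac12\|y\|^2,\qquad\hat F_i=F_2(x)+\tfrac12\|y\|^2+y_i^\top y,\quad i=2,\cdots,r.$$

The gradients are affinely independent for $x\in\Omega$, and $\lambda_2$ is bounded away from zero on $\Omega$. For all small $y$, we can therefore split $\lambda_2(x)$ into positive weights $\hat\lambda_2,\cdots,\hat\lambda_r$ with $y+\sum_{i\geqslant2}\hat\lambda_iy_i=0$. Hence $(x,y)$ is regular, and the element of least norm is $(g(x),0)$. The method leaves $y$ fixed and updates $x$ and $\beta$ as before. Its limit map is $(\Pi(x),y)$, which is nowhere differentiable. ∎

## 6 Conclusions

We have studied how the Pareto point selected by the spectral method of [3] depends on the starting point. For strongly convex quadratics, this dependence is Hölder continuous on admissible balls. Even so, it can be nowhere differentiable, with exponent of order $1/\kappa$ at every point. In our examples the maximum in $\varphi_x$ folds the recursion for the step lengths into a tent map, and the position of the limit on the Pareto set records the whole orbit. All objectives decrease monotonically, so no choice of the line search memory removes the effect.

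The lower bound holds on open sets of problems and starting points, and it concerns the worst perturbation at each point. We have not estimated its constants numerically. It remains open how common this behavior is among all quadratic problems, and how large the effect of a random perturbation is.

## References

[1] Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)

[2] Graña Drummond, L.M., Iusem, A.N.: A projected gradient method for vector optimization problems. Comput. Optim. Appl. **28**, 5–29 (2004)

[3] Carrizo, G.A., Fazzio, N.S., Schuverdt, M.L.: A nonmonotone projected gradient method for multiobjective problems on convex sets. J. Oper. Res. Soc. China **12**, 410–427 (2024)

[4] Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)

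[5] Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)

[6] Morovati, V., Pourkarimi, L., Basirzadeh, H.: Barzilai and Borwein's method for multiobjective optimization problems. Numer. Algorithms **72**, 539–604 (2016)

[7] Chen, J., Tang, L., Yang, X.: A Barzilai–Borwein descent method for multiobjective optimization problems. arXiv:2204.08616 (2022)

[8] Svaiter, B.F.: Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402 (2018)

[9] van den Doel, K., Ascher, U.: The chaotic nature of faster gradient descent methods. J. Sci. Comput. **51**, 560–581 (2012)

[10] Li, D., Jiang, X., Hong, M.: Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\geq4$. arXiv:2607.21579 (2026)

[11] Yang, S., Yuan, Y.-X.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)

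[12] Liang, S., Montúfar, G.: Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351 (2025)

[13] Banerjee, S., Yorke, J.A., Grebogi, C.: Robust chaos. Phys. Rev. Lett. **80**, 3049–3052 (1998)

[14] Misiurewicz, M.: Strange attractors for the Lozi mappings. Ann. N. Y. Acad. Sci. **357**, 348–358 (1980)

[15] Kaplan, J.L., Mallet-Paret, J., Yorke, J.A.: The Lyapunov dimension of a nowhere differentiable attracting torus. Ergod. Theory Dyn. Syst. **4**, 261–281 (1984)

[16] Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. **17**, 333–350 (2023)
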